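# A Sharp Sequence-Length Threshold for Shrinkage in Ancestral Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ancestral maximum likelihood (AML) fits a phylogeny together with its ancestral sequences. Mossel, Roch and Steel showed that, for long pendant edges and infinitely long sequences, every fitted ancestor collapses onto an observed sequence. We determine how many sites this collapse requires. We use the two-state symmetric model with $n\to\infty$ taxa and $k$ sites, on any tree in which all pendant edges but one have correlation at most $1/\min\{k,n^3\}$. This includes independent uniformly random sequences. The threshold is
$$k^*=\frac89\,\frac{(\ln n)^3}{(\ln\ln n)^4}.$$
For fixed $\delta>0$ and $k\ge(1+\delta)k^*$, with high probability AML infers no new ancestor and returns a minimum spanning tree of the data. For $\ln n\ll k\le(1-\delta)k^*$, with high probability every AML solution contains a sequence that was never observed.

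## 1 Introduction

Ancestral maximum likelihood, due to Barry and Hartigan [3], maximizes the likelihood jointly over a tree, its branch lengths and its ancestral sequences. The problem is NP-hard [1]. It can be viewed as a Steiner tree problem whose Steiner points are the ancestors [2].

Mossel, Roch and Steel [9] proved that AML is statistically inconsistent. Their main step is a collapse of the ancestors. If the distribution of site patterns is nearly uniform, then in the limit of long sequences the edges of positive length form a minimal isolating set, so each fitted ancestor is a copy of a leaf. For suitable branch lengths they then identify the resulting tree as a star. Shaw, Dinh and Matsen [12] later studied joint estimation on four taxa in the same limit.

The argument of [9] fixes $n$ and waits for the frequencies of all $2^n$ site patterns to converge. An alignment of many taxa has far fewer sites than patterns, and each ancestor gives AML $k$ free bits with which to fit chance similarities. How long must the sequences be for the collapse to occur? Put differently, when does AML stop inventing ancestors for data that are essentially noise?

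We find a sharp threshold, slightly below $(\ln n)^3$. We know of no earlier finite-length result on the collapse. Sequence-length bounds for ordinary maximum likelihood [11] concern recovery of the true tree, and work on Steiner trees in the cube [7] uses the Hamming length rather than the entropy cost of AML. Our proof involves sparse random geometric graphs of dimension $k$. On the sphere, these behave like Erdős–Rényi graphs once $k$ is of order $(\ln n)^{36}$ [8], but not when $k\ll(\ln n)^3$ [5]. Our threshold lies in the second range, so we treat these graphs directly.

### 1.1 Problem Statement

**CFN model.** Write $[n]=\{0,\dots,n-1\}$ and $L=\ln n$. States are $\pm1$ and logarithms are natural.

**Definition 1 (CFN model).** Let $T$ be a tree with leaf set $[n]$ and edge parameters $\theta_e\in[0,1]$. At one site, a root receives a uniform state, and the state changes across each edge $e$ independently with probability $(1-\theta_e)/2$. The *data* $x_0,\dots,x_{n-1}\in\{\pm1\}^k$ are the leaf states at $k$ independent sites.

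**Definition 2 (Saturation zone).** The model is in the *saturation zone* if
$$\theta_e\le\varepsilon:=1/\min\{k,n^3\}$$
on the pendant edges at the leaves $1,\dots,n-1$.

As in [9], leaf $0$ is exempt. We place no condition on the shape of $T$ or on its interior edges. For every $k$, the zone contains the models with $\theta_e\le n^{-3}$ on these pendant edges. Taking $\theta_e=0$ there gives independent uniform sequences.

**Ancestral Maximum Likelihood.** We use Version 1 of the problem in [9].

**Definition 3 (AML).** An *AML solution* consists of a tree with the data at its leaves, sequences at its internal vertices, and numbers $p_e\in[0,1/2]$, chosen to maximize $\prod_e p_e^{d_e}(1-p_e)^{k-d_e}$. Here $d_e$ is the Hamming distance between the ends of $e$.

### 1.2 Main Result

Throughout, $n\to\infty$ and $k=k(n)$. We write *whp* for "with probability tending to $1$, uniformly over the saturation zone". Let $k^*=\frac89L^3/(\ln L)^4$.

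**Theorem 1 (Shrinkage Threshold).** *Fix $\delta\in(0,1)$, and let the data come from a model in the saturation zone.*

*(a) If $k\ge(1+\delta)k^*$, then whp every AML solution becomes a minimum spanning tree of the data when its edges with $d_e=0$ are contracted. In particular, every ancestor is a copy of a leaf.*

*(b) If $k\le(1-\delta)k^*$ and $k/L\to\infty$, then whp every AML solution contains a sequence that is not in the data.*

The theorem concerns the collapse of the ancestors. It does not say which spanning tree is returned.

The constant has a simple origin. A typical edge of the minimum spanning tree has correlation about $\sqrt{2L/k}$. Some vertices have $D\approx L/\ln L$ neighbors that all disagree with them at one site. Moving these neighbors to a one-site mutant gains $2D\sqrt{2L/k}$ in log-likelihood and costs about $\ln k$. The two balance at $k^*$.

The main work is to show that no other arrangement of ancestors, however large, does better. For this we strengthen the entropy inequality of [9]. Put $\psi(t)=t^2(1-t^2)$.

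**Theorem 2 (Stability).** *There is an absolute constant $\kappa>0$ with the following property. Let $S$ be a tree with $m\ge1$ internal vertices and edge parameters $t_e\in[0,1)$. For an assignment $x$ of states to the leaves, let*
$$W(x)=\max_\sigma\ 2^{-m}\prod_{e=uv}(1+t_e\sigma_u\sigma_v),$$
*where $\sigma$ ranges over the extensions of $x$. If $x$ is uniform, then $\mathbb E\sqrt{W(x)}\le\exp\big(-\kappa\sum_e\psi(t_e)\big)$.*

The inequality in [9] amounts to $\mathbb E\ln W\le0$. Theorem 2 adds a penalty for every edge that is neither contracted nor saturated, with a constant that does not depend on the tree.

### 1.3 Organization

Section 2 collects facts about optimal trees and about the data. Both theorems are proved in Section 3. The letter $C$ denotes absolute constants, which may change from line to line, and $n$ is always large.

## 2 Preliminaries

### 2.1 Solution Properties

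**Cost and gain.** Let $H$ be the binary entropy. After $p_e$ is optimized, an edge of Hamming length $d$ contributes the *cost*
$$c(d)=kH(\min\{d/k,1/2\})$$
to the negative log-likelihood. This function is concave, nondecreasing and subadditive on $[0,\infty)$. For $0\le d\le\min\{d',k\}$,
$$c(d)\ge d/3,\qquad c(d')+c(d)-c(d'+d)\ge d/3. \tag{1}$$
Indeed, by concavity the second expression is at least $2c(d)-c(2d)$. This is at least $2d\ln2$ for $d\le k/4$, and at least $k(2H(1/4)-\ln2)>k/3$ for larger $d$.

For an edge joining sequences $y,z$ at distance $d\geq 1$, set
$$t=(1-2d/k)_+,\qquad J=\operatorname{artanh}t,\qquad \gamma(d)=k\ln2-c(d).$$
We call $\gamma$ the *gain*. It satisfies $kt^2/2\le\gamma\le kt^2$, and $\gamma\sim kt^2/2$ as $t\to0$. Moreover
$$\gamma(d)=\sup_{J'\ge0}\{J'\langle y,z\rangle-k\ln\cosh J'\}, \tag{2}$$
and the supremum is attained at $J$.

**Full components.** Suppose that the data sequences are distinct. Contracting the edges with $d_e=0$ in an AML solution gives an *optimal tree*. Its vertices are the *terminals* $[n]$ and possibly some *hidden* vertices. It has least cost among all trees of sequences containing the terminals, since any such tree can be given pendant edges of length zero. By (1), hidden vertices have degree at least three.

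A *full component* $F$ consists of a maximal connected set of hidden vertices together with all incident edges. Its leaves are terminals. Root the optimal tree at $0$. Then $F$ has one *top* terminal, and we call its other terminals *lower*.

For a tree $S$ with $s$ terminal leaves and $m$ hidden internal vertices, define
$$\Gamma(S)=(s-1)k\ln2-\sum_e c(d_e)=\sum_e\gamma(d_e)-mk\ln2,\qquad \Psi(S)=\sum_e\psi(t_e).$$
We have $\Gamma(F)\ge0$, because $F$ could be replaced by $s-1$ edges between its terminals.

**Clusters.** An edge is *short* if $t_e>1/2$ and *long* otherwise. Directly from the definitions,
$$d_e\le2k\psi(t_e)\ \text{ if $e$ is short},\qquad t_e^2\le J_e^2\le2\psi(t_e)\ \text{ if $e$ is long}. \tag{3}$$
Delete the long edges of $F$. The resulting components that contain a hidden vertex are the *clusters* of $F$. A terminal of $F$ is *tight* if it lies in a cluster and *loose* otherwise. The clusters, joined by long edges, form a tree. The *mass* of a cluster is the sum of $\psi(t_e)$ over the edges of $F$ with at least one end in it.

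**Proposition 1 (Small Clusters).** *Suppose that all distances between data sequences are at least $k/3$. Let $K$ be a cluster of mass $\rho\le1/100$. Then $K$ contains exactly one terminal $a$, and its total Hamming length $\Delta$ satisfies $1\le\Delta\le2k\rho$. Furthermore*
$$\Delta\ln(k/\Delta)\le\sum_eJ_e\langle z_e,y_e-x_a\rangle. \tag{4}$$
*The sum is over the long edges of $F$ leaving $K$, with sequence $y_e$ at the inner end and $z_e$ at the outer end.*

**Proof:** By (3), $\Delta\le2k\rho<k/3$, so $K$ contains at most one terminal. Suppose that it contains none and has $j$ outgoing edges. These edges cost at least $jk\ln2-2k\rho>(j-1)k\ln2$. Deleting $K$ and reconnecting the rest with $j-1$ edges would then lower the cost. So there is exactly one terminal $a$, and $\Delta\geq1$.

Now merge all of $K$ into $a$. This saves at least $c(\Delta)\ge\Delta\ln(k/\Delta)$. By (2), the cost of an outgoing edge rises by at most $J_e\langle z_e,y_e-x_a\rangle$. Optimality gives (4). ∎

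### 2.2 Balls in the Cube

**The law of the data.** Let $\mu$ be the uniform measure on $\{\pm1\}^k$. Let $\mathcal A$ be the $\sigma$-field generated by $x_0$ and the true ancestral sequences. Given $\mathcal A$, the sequences $x_1,\dots,x_{n-1}$ are independent, with densities between $(1-\varepsilon)^k$ and $(1+\varepsilon)^k$ with respect to $\mu$. Since $x_0$ is uniform, for every $B\subseteq[n]$,
$$\text{the law of }x_B=(x_i)_{i\in B}\text{ is at most }(1+\varepsilon)^{k|B|}\mu^{B}. \tag{5}$$

For the rest of Section 2, assume $k\le n^3$ and $k/L\to\infty$. The conditional densities then lie in $[1/3,3]$, and the factor in (5) is at most $3^{|B|}$.

**Radii.** For integers $0<d\le k/2$,
$$\frac{e^{-\gamma(d)}}{C\sqrt{1+\gamma(d)}}\le\mathbb P[\mathrm{Bin}(k,\tfrac12)\le d]\le e^{-\gamma(d)}. \tag{6}$$
The upper bound is Chernoff's. The lower bound follows from the inequality $\mathbb P[\mathrm{Bin}(k,\frac12)\le d]\ge\Phi(-\sqrt{2\gamma(d)})$ of [14], where $\Phi$ is the normal distribution function.

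For $1\le u\le L^2$, let $r_u$ be the least radius whose Hamming ball has measure $q_u\ge u/n$. By (6), $r_u\sim k/2$, so consecutive binomial probabilities near $r_u$ have ratio at most $2$. Hence
$$q_u\le\frac{3u}n,\qquad \frac1n\le e^{-\gamma(r_u)}\le\frac{C\sqrt L\,u}{n},\qquad \tau_u:=1-\frac{2r_u}k\sim\sqrt{\frac{2L}k}. \tag{7}$$
Let $G_u$ be the graph on $[n]$ in which $i$ and $j$ are adjacent when $d(x_i,x_j)\le r_u$.

**Intersections.** A family of sequences is *scattered* if all its pairwise inner products are at most $\sqrt{6kL}$ in absolute value. A uniform pair fails this with probability at most $2n^{-3}$, so the data are scattered whp. For balls of radius $r_u$ with scattered centers,
$$\mu(\text{intersection of }j\text{ balls})\le n^{-j+o(1)}\quad(j\le4),\qquad \mu(\text{intersection of two balls})\ge n^{-2-o(1)}. \tag{8}$$
For the upper bound, apply Hoeffding's inequality to the inner product with the sum of the centers. This sum has squared norm $(1+o(1))jk$.

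For the lower bound, note that the two centers agree on $(\frac12+o(1))k$ sites. It suffices that the inner product with the first center be at least $k\tau_u+2\sqrt k$ on these sites, and at most $2\sqrt k$ in absolute value on the others. These events are independent. The first has probability $n^{-2-o(1)}$ by (6), and the second has probability at least $3/4$.

### 2.3 Remote Terminals

In this subsection $L^2\le k\le n^3$. Put
$$u_0=\min\{10\ln k,L\}^2,\qquad u_1=L^2,$$
so that $(\ln L)^2\le u_0\le100\ln^2k$. A terminal is *remote* if it is not connected to $0$ in $G_{u_0}$.

**Proposition 2 (Few Remote Terminals).** *There is an event $\mathcal E$, holding whp, on which the data are scattered and $G_{u_1}$ is connected, such that for all $R\subseteq B\subseteq[n]$ with $|B|\le2k$,*
$$\mathbb P[\mathcal E,\ \text{the set of remote terminals in }B\text{ is }R\mid x_B]\le L^{-2|R|}.$$

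**Proof:** Fix $u\in\{u_0,u_1\}$ and $n/2\le n'\le n$, and write $G_u[n']$ for the graph induced on $[n']$. Let $\emptyset\ne R\subseteq B\subseteq[n']$, and let $U$ be the union of the components of $G_u[n']$ that meet $R$. We first show that for $|B|,w\le n^{0.7}$,
$$\mathbb P[\text{scattered},\ U\cap(B\cup\{0\})=R,\ |U|=w\mid\mathcal A,x_B]\le e^{-uw/20}. \tag{9}$$
Put $j=w-|R|$. There are at most $\binom njw^j$ choices of $U$ together with a spanning forest rooted at $R$. Each forest is present with probability at most $(9u/n)^j$. These factors multiply to at most $(9eu)^w$.

If $x_U$ is scattered, then by (8) and inclusion–exclusion its balls cover measure at least $wu/(2n)$. At least $n/3$ unexposed sequences must avoid these balls, which has probability at most $e^{-uw/18}$. This proves (9).

Call a component *large* if it has more than $n^{0.7}$ vertices. Apply (9) with $B=R$ a single vertex. Whp, for both values of $u$:

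- no $G_u[n']$ has a component with size in $(L,n^{0.7}]$;
- the component of $0$ in $G_u$ is large;
- all components of $G_{u_1}$ are large.

Also, whp all degrees are at most $n^{0.1}$. Adding one vertex therefore cannot create a large component out of small ones. So each large component of $G_u$ contains a large component of $G_u[\lceil n/2\rceil]$.

Expose the first $\lceil n/2\rceil$ sequences, and take subsets $Y,Y'$ of size $w=\lfloor n^{0.7}\rfloor$ in two different large components. For $z\sim\mu$, count the pairs in $Y\times Y'$ with both members within $r_u$ of $z$. By (8), this count has mean at least $w^2n^{-2-o(1)}$ and second moment at most $w^2n^{-2+o(1)}$. It is therefore positive with probability at least $n^{-0.6-o(1)}$. Some later sequence thus joins the two components, except with probability $\exp(-n^{0.4-o(1)})$. Hence whp $G_u$ has only one large component.

Let $\mathcal E$ be the intersection of all these events. On $\mathcal E$, the graph $G_{u_1}$ is connected and remote terminals lie in components of $G_{u_0}$ of size at most $L$. If $u_0=u_1$, there are no remote terminals. Otherwise $k<n^{0.1}$, and for $R\neq\emptyset$ we sum (9) over $|R|\le w\le L|R|$. The result is at most $2e^{-u_0|R|/20}\le L^{-2|R|}$. ∎

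Set $u(i)=u_1$ if $i$ is remote and $u(i)=u_0$ otherwise. Let $\beta_i=\gamma(r_{u(i)})\in[1,L]$. On $\mathcal E$, each $i$ is joined to $0$ by a path of terminals whose steps have gain at least $\beta_i$.

Summing Proposition 2 over $R$ gives, for $|B|\le 2k$ and nonnegative functions $f_i(u)$ that may also depend on $x_B$,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{i\in B}f_i(u(i))\,\Big|\,x_B\Big]\le\prod_{i\in B}\big(f_i(u_0)+L^{-2}f_i(u_1)\big). \tag{10}$$

A *limb* of a full component $F$ consists of a vertex $v$, some of its children in $F$, and all their descendants in $F$. The next statement is a version of the usual exchange argument for spanning trees.

**Proposition 3 (Exchange).** *On $\mathcal E$, let a limb have lower terminals $B$ and $m'$ hidden vertices other than $v$. Then*
$$\sum_{e\text{ in the limb}}\gamma(d_e)-m'k\ln2\ge\sum_{i\in B}\beta_i.$$
*In particular, the edge of $F$ at a lower terminal $i$ has length at most $r_{u(i)}$.*

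**Proof:** Delete the $|B|+m'$ edges of the limb and its $m'$ hidden vertices other than $v$. This leaves one tree containing $0$ and one for each $i\in B$. List $B$ as $i_1,i_2,\dots$ in order of decreasing $\beta_i$, and reconnect the trees one edge at a time.

After $j-1$ edges have been added, one of $i_1,\dots,i_j$ is still separated from $0$. Its path to $0$ supplies a new edge of gain at least $\beta_{i_j}$. The added edges cost at most $|B|k\ln2-\sum_i\beta_i$ in total, and optimality gives the inequality. The last assertion is the case of a limb with one edge. ∎

## 3 Proof

Put $\xi=(\ln k)^{-3}$. A cluster is *light* if its mass is at most $\xi$, and *heavy* otherwise. The proof has four components.

1. **[Hubs Create Ancestors]** Below $k^*$, a one-site mutant improves on the minimum spanning tree. This is Theorem 1(b).
2. **[Stability]** We prove Theorem 2 and use it to bound $\Psi$. This also settles $k>n^3$.
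3. **[Light Clusters Must Branch]** Above $k^*$, every light cluster has at least three neighboring clusters. The constant $8/9$ is matched here.
4. **[No Full Component Survives]** A full component must then contain a heavy cluster, and a first-moment bound excludes this.

### 3.1 Hubs Create Ancestors

Assume the hypotheses of Theorem 1(b). Let $r=r_1$ and $D=\lfloor(1-\delta/4)L/\ln L\rfloor$. A *hub* is a component of $G_1$ that does not contain $0$ and is a star with $D$ leaves, each of which differs from the center at the first site.

**Claim 1 (Existence).** *Whp there is a hub.*

**Proof:** Condition on $\mathcal A$, and let $Z$ be the number of hubs. Fix a center and $D$ leaves, and suppose for the moment that their sequences are uniform.

A leaf lies within distance $r$ of the center and differs from it at the first site with probability at least $(q_1-e^{-k/18})/3\ge1/(4n)$. Condition on this for every leaf. Two given leaves are then adjacent with probability at most $n^{-1+o(1)}$, by (8) and the bound $2n^{-3}$ on unscattered pairs. Each member of the star is adjacent to $x_0$ with probability $q_1$. So with conditional probability at least $1/2$ there are no such extra edges.

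Returning to the true densities, and requiring all other sequences to avoid the $D+1$ balls, we obtain
$$\mathbb EZ\ge(n-1)\binom{n-2}{D}\,\frac{3^{-D-1}}{2(4n)^{D}}\Big(1-\frac{9(D+1)}n\Big)^n\ge n(CD)^{-D}\ge n^{\delta/4}.$$

Now resample $x_i$. Let $A_i$ count the hubs that contain $i$ or have a member within $r$ of the new sequence. Only these hubs can be destroyed, and $\sum_i\mathbb EA_i\le10(D+1)\mathbb EZ$. Since hubs are disjoint, a binomial tail bound gives $\mathbb P[A_i>L+1]\le n^{-3}$.

The Efron–Stein inequality [4, Theorem 3.1] bounds the variance of $Z$ by the sum over $i$ of the expected squared decrease. Hence
$$\operatorname{Var}Z\le\sum_i\mathbb EA_i^2\le CL^2\,\mathbb EZ+1,$$
and Chebyshev's inequality applies. ∎

**Proof of Theorem 1(b):** The center of a hub is the unique nearest neighbor of each of its leaves. Its $D$ edges therefore belong to every minimum spanning tree.

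Flip the first site of the center to obtain a sequence $h$. Join $h$ to the center, and move the $D$ leaves to $h$. The new edge costs $c(1)\le1+\ln k\le1+3\ln L$. Each of the $D$ edges becomes shorter by one, which saves at least $c'(r)\ge2\tau_1$. By (7),
$$2D\tau_1\ge(1-o(1))\,\frac{1-\delta/4}{\sqrt{1-\delta}}\;3\ln L>1+3\ln L.$$
So the new tree is cheaper than the minimum spanning tree. A solution that uses only data sequences costs at least as much as the minimum spanning tree, and so cannot be optimal. ∎

### 3.2 Stability

**Proof of Theorem 2:** We follow the max-product recursion for joint reconstruction [10]. Root $S$ at an internal vertex. A *branch* at $v$ consists of some of the child edges of $v$ and everything below them.

For a branch, take the product of its edge factors, with a factor $1/2$ for each internal vertex strictly below $v$. Maximize over the states of those vertices. As a function of $\sigma_v$, the result has the form $\alpha(1+\rho\sigma_v)$ with $\alpha>0$ and $|\rho|<1$. Flipping all leaves shows that $(\alpha,\rho)$ and $(\alpha,-\rho)$ have the same law. We prove by induction that
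$$\mathbb E\big[\sqrt\alpha\,e^{-\kappa\psi(\rho)}\big]\le\exp\Big(-\kappa\sum_{e\text{ in the branch}}\psi(t_e)\Big). \tag{11}$$
For a single pendant edge, $\alpha=1$ and $|\rho|=t_e$, so equality holds.

*Joining two branches.* Here $\alpha=\alpha_1\alpha_2(1+\rho_1\rho_2)$ and $\rho=(\rho_1+\rho_2)/(1+\rho_1\rho_2)$. The branches are independent. Given $\alpha_1,\alpha_2$ and $m_i=|\rho_i|$, the sign of $\rho_1\rho_2$ is uniform. Put $z=m_1m_2$ and
$$\eta_\pm=\psi\Big(\frac{m_1\pm m_2}{1\pm z}\Big)-\psi(m_1)-\psi(m_2).$$
It suffices to show that $\frac12\sum_\pm\sqrt{1\pm z}\,e^{-\kappa\eta_\pm}\le1$.

We claim that $|\eta_\pm|\le Cz$ and $|\eta_++\eta_-|\le Cz^2$. This is trivial for $z\ge1/2$. For $z<1/2$, observe that $(1\pm z)^4\eta_\pm$ is a polynomial in $m_1,m_2$ that vanishes on both axes, and so is divisible by $m_1m_2$. The polynomial $(1-z^2)^4(\eta_++\eta_-)$ vanishes on both axes and is even in each variable, and so is divisible by $m_1^2m_2^2$. This proves the claim.

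Expanding the exponential now gives, for $\kappa\le1$,
$$\tfrac12\sum_\pm\sqrt{1\pm z}\,e^{-\kappa\eta_\pm}\le1-z^2/8+C\kappa z^2.$$
This is at most $1$ when $\kappa$ is small.

*Adding a parent edge.* Start from the whole subtree at $v$, add an edge with parameter $t$, and maximize over $\sigma_v$. With $z=\max\{|\rho|,t\}$, the new values are
$$\alpha'=\alpha(1+z)/2,\qquad|\rho'|=\min\{|\rho|,t\}.$$
Since $\psi(\rho)+\psi(t)=\psi(\rho')+\psi(z)$, we need only $\sqrt{(1+z)/2}\le e^{-\kappa\psi(z)}$. This holds for $\kappa\le1/8$, because $\psi(z)\le2(1-z)$.

This proves (11). Finally, add an edge with $t=0$ above the root. Then $\alpha'=W$ and $\rho'=0$. ∎

**Proposition 4 (Mass Bound).** *Let $k\ge k^*$. Whp the following holds for every tree $S$ of sequences whose leaves are $s\ge2$ terminals, whose internal vertices are hidden, and which has at most $2s$ vertices and all $d_e\ge1$:*
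$$\tfrac12\Gamma(S)+\kappa k\Psi(S)\le s(L+4\ln k+k\varepsilon).$$

**Proof:** There are at most $(16nk^2)^s$ choices of the shape, the terminals and the distances $d_e$. For each choice, and for any hidden sequences that realize it, $e^{\Gamma(S)}$ is at most the product of $W$ over the $k$ sites. By Theorem 2 and (5), the square root of this product has mean at most $\exp(-\kappa k\Psi(S)+sk\varepsilon)$. Markov's inequality bounds the failure probability by $\sum_{s\ge2}(16/k^2)^s$. ∎

**Proof of Theorem 1(a) for $k>n^3$:** By Hoeffding's inequality, whp all distances between data sequences are at least $k/3$. A full component $F$ has $\Gamma(F)\ge0$, so Proposition 4 gives $\Psi(F)=o(1/n)$.

Apply Proposition 1 to any cluster of $F$. There are at most $2n$ edges, so (3) gives $\sum_eJ_e\le\sqrt{4n\Psi(F)}=o(1)$ over the long edges. The right side of (4) is then $o(\Delta)$, whereas $\ln(k/\Delta)\to\infty$. This contradiction shows that there is no full component. ∎

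From now on, $(1+\delta)k^*\le k\le n^3$.

### 3.3 Light Clusters Must Branch

**Proposition 5 (Light Clusters).** *Whp every light cluster of every optimal tree is adjacent to at least three other clusters.*

**Proof:** A *configuration* consists of:

- integers $1\le\Delta,D\le k$ and a terminal $a$;
- a closed walk of $2\Delta$ single-site flips, starting at $x_a$;
- a set $B$ of $D$ other terminals;
- for each $i\in B$, a point $y_i$ of the walk.

Every $y_i$ is within distance $\Delta$ of $x_a$. The configuration is *admissible* if $d(x_i,y_i)\le r_{u(i)}$ for all $i\in B$. Write $t_i,J_i,\gamma_i$ for the parameters of the edge $x_iy_i$, and put
$$\omega_i=\big(\langle x_i,y_i-x_a\rangle-2t_i\Delta\big)_+,\qquad\zeta_i=\frac{(\gamma_i-L)_+}2+\frac{\omega_i^2}{16\Delta}.$$

**Claim 2 (Budget).** *There is a constant $C_1$ such that whp every admissible configuration satisfies*
$$\sum_{i\in B}\zeta_i+D\ln\frac{D}{C_1\Delta u_0}\le L+5\Delta\ln k. \tag{12}$$

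**Proof:** Fix $a$, $B$, the sites flipped, and the positions of the $y_i$ along the walk. First let $x_i$ be uniform and independent of $x_a$.

Given $d(x_i,y_i)\le r_u$, the quantity $\langle x_i,y_i-x_a\rangle$ is twice the sum of at most $\Delta$ samples, drawn without replacement from a $\pm1$ population of mean $t_i$. By Hoeffding's inequality [6], $\mathbb P[\omega_i>z]\le e^{-z^2/(8\Delta)}$. So $e^{\omega_i^2/(16\Delta)}$ has conditional mean at most $2$.

By (6), $\mathbb P[\gamma_i\ge g]\le e^{-g}$ for $g>0$, and hence $\mathbb E e^{(\gamma_i-L)_+/2}\le1+1/n$. Together these give
$$\mathbb E\big[e^{\zeta_i};\,d(x_i,y_i)\le r_u\big]\le2(q_u+1/n)\le8u/n.$$

Now use (10) and (5) on $B\cup\{a\}$. For fixed $\Delta$ and $D$, the sum of $\mathbf 1_{\mathcal E}\exp(\sum_i\zeta_i)$ over admissible configurations has mean at most
$$n\,k^{2\Delta}\binom nD(2\Delta)^D\cdot2\cdot3^{D+1}\Big(\frac{16u_0}n\Big)^D\le n\,k^{2\Delta}\Big(\frac{C_1\Delta u_0}D\Big)^D.$$
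Apply Markov's inequality at $k^3$ times this bound, and sum over the $k^2$ pairs $(\Delta,D)$. ∎

Suppose now that a light cluster $K$ has at most two neighboring clusters. Let $a$ and $\Delta$ be as in Proposition 1. Then $\ln(k/\Delta)\ge\ln(1/(2\xi))\to\infty$.

At most three outgoing edges lead to other clusters or to the top terminal. By (3), they contribute at most $6\Delta\sqrt{2\xi}\le\Delta$ to (4). The remaining edges lead to a set $B$ of $D$ lower terminals, so
$$\Delta\big(\ln(k/\Delta)-1\big)\le\sum_{i\in B}J_i\langle x_i,y_i-x_a\rangle. \tag{13}$$
In particular $D\ge1$. Put $V=\sum_{i\in B}J_i^2\le2\xi$. By Proposition 3, $D\le\sum_i\gamma_i\le kV\le k$, and a walk around $K$ gives an admissible configuration. Thus (12) applies.

*The cluster is small.* The right side of (13) is at most $2V\Delta+(V\sum_i\omega_i^2)^{1/2}$. Therefore
$$\Delta^2\le V\sum_i\omega_i^2\le16V\Delta\sum_i\zeta_i.$$
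Since $D\ln(D/A)\ge-A$ for all $A>0$, inequality (12) gives
$$\sum_i\zeta_i\le L+C\Delta\ln^2k.$$
As $V\ln^2k\to0$, we conclude that
$$\Delta\le32VL. \tag{14}$$

*It has few neighbors.* By (14), $\Delta\ln^2k=o(L)$. Hence
$$\sum_i\zeta_i\le(1+o(1))L,\qquad D\ln\frac D{C_1\Delta u_0}\le(1+o(1))L. \tag{15}$$
Because $\Delta u_0=o(L)$, the second inequality forces $D\le L$. The first gives $\sum_i\gamma_i\le(D+3)L$. As $J_i\sim t_i$, it follows that
$$V\le(2+o(1))(D+3)L/k\le3L^2/k. \tag{16}$$

*The constant.* Combining (14) and (16), we have $1\le\Delta\le96L^3/k$. So $k\le96L^3$, $\Delta\le C(\ln L)^4$ and $u_0\le C(\ln L)^2$. Now (15) improves to $D\le(1+o(1))L/\ln L$.

Finally, use $\langle x_i,y_i-x_a\rangle\le2\Delta$ in (13), followed by (16):
$$(3-o(1))\ln L\le2\sum_iJ_i\le2\sqrt{DV}\le(2+o(1))\frac L{\ln L}\sqrt{\frac{2L}k}.$$
This says $k\le(1+o(1))k^*$, a contradiction. ∎

### 3.4 No Full Component Survives

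Work on $\mathcal E$ and on the events of Propositions 4 and 5. Suppose that an optimal tree has a full component $F$. We extract a piece of $F$ of moderate size, describe it coarsely, and show that whp no such piece exists.

**Claim 3 (A Piece).** *There is a subtree $S$ of $F$ whose leaves are a set $B$ of $s$ terminals, with $L\le s\le2k$, such that*
$$\Gamma(S)\ge\sum_{i\in B}\beta_i-s,\qquad\Psi(S)\le\xi M,\qquad\text{where } M=\frac{C_2sL}{k\xi}\ge1$$
*and $C_2$ is an absolute constant. At most $7M$ of its terminals are tight.*

**Proof:** If $F$ has at most $2k$ terminals, take $S=F$. Otherwise, let $v$ be a lowest vertex with more than $k$ lower terminals below it. Collect children of $v$ until their limb has more than $k$ terminals, and call this limb $S$. Then $k<s\le2k$, and $v$ is hidden and has at least two children in $S$.

In the second case, Proposition 3 gives $\Gamma(S)\ge\sum_{i\in B}\beta_i-k\ln2\ge\sum_{i\in B}\beta_i-s$. In the first case $\Gamma(S)\ge0$. So in both cases Proposition 4 gives $\Psi(S)\le C_2sL/k=\xi M$, and we may take $C_2\ge1$. In the second case, $M\geq1$ and $s\ge L$ are clear.

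In the first case, the tree of clusters has a vertex of degree at most one. That cluster is heavy by Proposition 5, so $M>1$ and $s>k\xi/(C_2L)\ge L$. The top terminal has $\beta_i\le L\le s$, so Proposition 3 gives the bound on $\Gamma(S)$ here too.

It remains to count tight terminals. Every cluster meeting $S$, except possibly the one containing $v$, lies in $S$ together with all its incident edges. At most $2M$ of these clusters are heavy, and the light ones have degree at least three. A tree has fewer vertices of degree at least three than it has leaves. So at most $2(2M+1)\le6M$ clusters meet $S$.

If the part of a cluster inside $S$ contains $j\ge2$ terminals, a walk around it shows that its Hamming length is at least $jk/6$. By (3), the sum of $\psi(t_e)$ over its edges is then at least $j/12$. The number of tight terminals is therefore at most $6M+12\xi M\le7M$. ∎

**Marking.** Delete the loose terminals from $S$ to obtain $S'$, and root $S'$ at a hidden vertex. The *weight* of a set of vertices is $\sum J_i^2$ over the loose terminals attached to them. By (3), the total weight is at most $2\xi M$.

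Mark the root and the tight terminals. Next, working upwards, mark a vertex whenever it, together with the descendants that it reaches through unmarked vertices, has weight more than $\xi$. This marks at most $2M$ further vertices. Finally, mark all last common ancestors of marked vertices.

At most $20M$ vertices are marked. Every component of unmarked vertices has weight at most $\xi$ and has one or two marked neighbors.

**The skeleton.** A component with one marked neighbor forms a *bush* rooted at that neighbor. For a component with two marked neighbors, cut the edge of greatest Hamming length on the path between them. This leaves two bushes, one rooted at each neighbor. Join the two neighbors by a new edge.

Removing the bushes, but keeping their roots, leaves a tree on the marked vertices, which we call the *skeleton*. Apply (1) to the edges off these paths, and to each path by merging its edges one at a time into the longest. We obtain
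$$\mathrm{cost}(\text{skeleton})\le\mathrm{cost}(S')-\tfrac13\,(\text{total Hamming length of the bushes}). \tag{17}$$

Group bushes with a common root into *bundles* of weight at most $2\xi$, so that all but one bundle at each root have weight at least $\xi$. The weight of the root is not counted. There are at most $22M$ bundles. We identify a bundle with the set of loose terminals attached to its unmarked vertices, and discard the empty ones.

**Sketches.** For each loose terminal, round $J_i$ down to a multiple $\tilde J_i$ of $k^{-1/2}$. The function in (2) has second derivative at least $-k$, so this lowers its value by at most $1/2$. The *sketch* of $S$ records:

- the skeleton, with its Hamming lengths but not its sequences;
- the root of each bundle;
- for each terminal, the marked vertex that it equals, the marked vertex to which it is attached, or the bundle to which it belongs;
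- the numbers $\tilde J_i$.

The integers $\sqrt k\,\tilde J_i$ have sum of squares at most $2C_2sL$, and hence sum at most $Cs\sqrt L$. They can be chosen in at most $(C\sqrt L)^s$ ways. Since $M\ln k=o(s)$, the number of sketches for a given $B$ that obey the above bounds is at most
$$(CMk)^{CM}(CM)^s(C\sqrt L)^s\le(CM\sqrt L)^s. \tag{18}$$

Each sketch defines a CFN model. Give a skeleton edge the flip probability $\min\{d_e/k,1/2\}$. Attach each loose terminal to its marked vertex, or to the root of its bundle, with correlation $\tanh\tilde J_i$. Let $Q(x_B,h)$ be the resulting law of $k$ sites, where $h$ lists the sequences at the marked hidden vertices.

For a bundle $b$ whose root carries the sequence $h_b$, define
$$R_b=\max\Big\{\sum_{i\in b}\tilde J_i\langle x_i,y_i-h_b\rangle-\frac\Delta3\Big\}.$$
The maximum is over integers $0\le\Delta\le4k^2$, closed walks of $2\Delta$ flips from $h_b$, and points $y_i$ on the walk. A walk around the actual bushes of the bundle is one such choice. Hence (2) and (17) give
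$$e^{\Gamma(S)}\le e^{s/2}\,2^{ks}Q(x_B,h)\prod_be^{R_b}. \tag{19}$$

**Claim 4 (Bundles Gain Little).** *For every sketch, $\mathbb E_Q\prod_be^{R_b}\le e^s$.*

**Proof:** Condition on the sequences at all marked vertices. The bundles are then independent. Fix a bundle $b$, a walk and the points $y_i$.

The quantity $\langle x_i,y_i-h_b\rangle$ is a sum of at most $\Delta$ independent $\pm2$ variables of nonpositive mean, and these sums are independent over $i\in b$. Since $\sum_{i\in b}\tilde J_i^2\le2\xi$, Hoeffding's lemma gives, for $\lambda>0$,
$$\mathbb E_Q\exp\Big(\lambda\sum_{i\in b}\tilde J_i\langle x_i,y_i-h_b\rangle\Big)\le e^{4\lambda^2\xi\Delta}.$$

Take $\lambda=18\ln k$, so that $4\lambda\xi\le1/6$. There are at most $k^{2\Delta}$ walks and at most $k^{3|b|}$ choices of points. Therefore
$$\mathbb E_Qe^{\lambda R_b}\le k^{3|b|}\sum_{\Delta\ge0}k^{2\Delta}e^{-\lambda\Delta/6}\le2k^{3|b|}\le e^{\lambda|b|}.$$
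Jensen's inequality gives $\mathbb E_Qe^{R_b}\le e^{|b|}$. Multiply over the bundles. ∎

**Proof of Theorem 1(a) for $k\le n^3$:** We sum likelihoods over a family of models, as in Shtarkov's bound for universal coding [13]. For a set $B$ of $s$ terminals, define
$$Z_B=\sum_{\text{sketches}}\ \sum_h2^{ks}Q(x_B,h)\prod_be^{R_b}.$$
This is a function of $x_B$ alone. By (18) and Claim 4, its mean under $\mu^B$ is at most $(CM\sqrt L)^s$. By (5), the same bound holds for the data, with a larger $C$. By (7) and (10),
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{i\in B}e^{-\beta_i}\,\Big|\,x_B\Big]\le\Big(\frac{C\sqrt L\,u_0}n\Big)^s.$$

If a full component exists, then Claim 3 and (19) give a set $B$ with $L\le s\le2k$ and
$$e^{3s/2}Z_B\prod_{i\in B}e^{-\beta_i}\ge1.$$
By Markov's inequality, the probability that $\mathcal E$ holds and such a set exists is at most
$$\sum_{s\ge L}\binom ns\Big(\frac{CMLu_0}n\Big)^s\le\sum_{s\ge L}\Big(\frac{CL^2\ln^5k}k\Big)^s.$$
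This tends to $0$, because $k\ge k^*$. So whp no optimal tree has a hidden vertex. Every optimal tree is then a spanning tree of the data, and it has minimum cost. ∎

## 4 Concluding remarks

In the regime of Theorem 1(a), a minimum spanning tree algorithm solves AML exactly with high probability, although the problem is NP-hard in general.

Some lower bound on $k$ is needed in Theorem 1(b). For uniform data with $2^k\le n/\ln n$, whp every possible sequence is observed, and no ancestor can be new. We have not treated the range in which $k$ is of order $\ln n$.

The improvement found in Section 3.1 uses an ancestor that differs from a leaf at a single site. The last estimate of Section 3.4 has room to spare down to $k=(\ln n)^{2+o(1)}$. This suggests a second threshold near $(\ln n)^2$, below which AML invents ancestors far from all the data. We have not proved this. The threshold for models with more than two states also remains to be determined.
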